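# A Short Proof of the Consistency of Gaussian Process Regression in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Koepernik and Pfaff (2021) proved that Gaussian process (GP) regression on a separable metric space is consistent if the kernel is continuous, the sampling points are recurrently dense, and the unknown function differs from the prior mean by an element of the reproducing kernel Hilbert space. We give a short proof of their theorem in both its pointwise and its uniform form. The posterior variance is at most the mean squared error of a local average, and it controls the pointwise error of the posterior mean. Uniform convergence follows from two applications of a one-line symmetrization inequality. The argument needs no matrix estimates, changes of measure, martingales, or entropy bounds for the posterior. Dudley's theorem enters once, to show that the prior has continuous paths. The proof also removes the assumption of σ-compactness, and a short supplement gives almost sure convergence.

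**Keywords:** Gaussian process, regression, posterior consistency, symmetrization, reproducing kernel Hilbert space

## 1. Introduction

Gaussian process (GP) regression (Rasmussen and Williams, 2006) estimates a function by conditioning a Gaussian prior on noisy evaluations. The method is consistent if the posterior concentrates at the true function as data accumulate. Early results, such as those of Choi and Schervish (2007), required a Euclidean domain and a smooth kernel.

Koepernik and Pfaff (2021) established consistency on separable metric spaces. Their Theorem 3 states that the posterior variance vanishes uniformly on compact sets and that the posterior mean converges pointwise in $L^2$. Under an entropy condition, their Theorem 8 adds uniform convergence of the mean on compact sets and consistency of the whole posterior. They first treat a function drawn from the prior, and then reach the true function through the Cameron–Martin theorem.

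In this paper, we prove both theorems directly from the residual of the prior after projection onto the observations. This residual is an independent summand of the prior, so in expectation it oscillates no more than the prior does. The random part of the estimation error is in turn an independent summand of the residual, so in expectation it is no larger than the residual. The deterministic part is bounded by the Cauchy–Schwarz inequality.

Section 2 fixes the model and Section 3 states the results. Section 4 compares the argument with earlier ones and credits its ingredients. The proofs are in Sections 5 and 6, and Section 7 concludes. Appendices A and B record elementary facts on reproducing kernel Hilbert spaces and measurability.

## 2. Setup and Model

Let $(T,\rho)$ be a metric space and $f_0\colon T\to\mathbb R$ the unknown function. We observe $f_0(t_i)+\varepsilon_i$ at random points $t_i\in T$, $i\in\mathbb N$. Given the sequence $(t_i)$, the errors are independent with $\varepsilon_i\sim\mathcal N(0,\sigma^2(t_i))$, where $\sigma^2\colon T\to(0,\infty)$.

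The prior is $\mathcal{GP}(m,K)$, with mean $m\colon T\to\mathbb R$ and a symmetric, positive semi-definite kernel $K$. We write $H$ for the reproducing kernel Hilbert space (RKHS) of $K$. Define the regression weights $\boldsymbol a_n(t)=(a_{n,i}(t))_{i=1}^n$ by

$$
\boldsymbol B_n:=\big(K(t_i,t_j)+\delta_{ij}\sigma^2(t_i)\big)_{i,j=1}^n,\qquad
\boldsymbol a_n(t):=\boldsymbol B_n^{-1}\big(K(t_i,t)\big)_{i=1}^n. \tag{1}
$$

**Definition 1** *The posterior after $n$ observations is $\Pi_n:=\mathcal{GP}(\widehat f_n,k_n)$, where*

$$
\begin{aligned}
\widehat f_n(t)&:=m(t)+\sum_{i=1}^n a_{n,i}(t)\big(f_0(t_i)+\varepsilon_i-m(t_i)\big),\\
k_n(s,t)&:=K(s,t)-\sum_{i=1}^n a_{n,i}(s)K(t_i,t).
\end{aligned}
$$

*Its variance is $\widehat v_n(t):=k_n(t,t)$.*

For a non-empty compact set $C\subset T$, put $\|x\|_C:=\sup_{t\in C}|x(t)|$. These seminorms define the topology of uniform convergence on compacts on the space $C(T,\mathbb R)$ of continuous functions.

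## 3. Statement of Main Results

A sequence in $T$ is *recurrently dense* if it is dense and visits each isolated point infinitely often. Every $t\in T$ is then the limit of a subsequence. This is clear if $t$ is isolated. Otherwise, each punctured ball around $t$ is a non-empty open set, and so contains a term of the sequence.

**Theorem 2 (Koepernik and Pfaff, 2021, Theorem 3)** *Let $T$ be separable, $K$ and $\sigma^2$ continuous, and $(t_i)$ almost surely recurrently dense.*

*(i) For each compact $C\subset T$, the sequence $\|\widehat v_n\|_C$ decreases to zero almost surely, and tends to zero in $L^p$ for all $p\in[1,\infty)$.*

*(ii) If $f_0-m\in H$, then $\widehat f_n(t)\to f_0(t)$ in $L^2$ for each $t\in T$.*

The uniform version requires a condition on the metric entropy of the kernel.

**Definition 3** *Let $d_K(s,t)^2:=K(s,s)+K(t,t)-2K(s,t)$. For non-empty $A\subset T$, let $N(A,r)$ be the least number of closed $d_K$-balls of radius $r$, centred in $A$, that cover $A$. The Dudley integral of $A$ is*

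$$
J(A,d_K):=\int_0^\infty\sqrt{\log N(A,r)}\,\mathrm dr.
$$

Using open balls, or centres outside $A$, does not affect whether this integral is finite.

**Theorem 4** *In addition to the assumptions of Theorem 2, let $f_0$ and $m$ be continuous with $f_0-m\in H$, and let $J(C,d_K)<\infty$ for all compact $C\subset T$. Then*

$$
\mathbb E\,\|f_0-\widehat f_n\|_C\longrightarrow0
$$

*for each compact $C\subset T$. Furthermore, each posterior GP has a continuous version, so that $\Pi_n$ is a distribution on $C(T,\mathbb R)$, and $\Pi_n(U)\to1$ in $L^1$ for each open neighbourhood $U$ of $f_0$.*

This is Theorem 8 of Koepernik and Pfaff (2021) without their assumption that $T$ is σ-compact.

## 4. Comparison with Prior Work

The proof of Koepernik and Pfaff (2021) is the only one we know of for these statements in full generality. We replace each of its three main steps.

(i) They treat the variance by block inversion and perturbation estimates for inverse covariance matrices. We compare with one local average and apply Dini's theorem.

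(ii) They pass from a prior sample to $f_0$ using almost surely convergent subsequences, a coupling of two noise sequences, and the Cameron–Martin theorem on two function spaces. We work with $f_0$ directly, through Equation (4).

(iii) They obtain uniformity by showing that the Dudley integrals of the posterior kernels vanish. We use the triangle inequality, in the form of Lemma 8.

Several ingredients are known. For noise-free observations in $\mathbb R^d$, Vazquez and Bect (2009) derive pointwise consistency from the projection property, by comparison with one nearby observation. Lederer et al. (2019) bound the variance in the noisy case using nearby sampling points, for Lipschitz kernels. For constant noise variance, Equation (5) is contained in Proposition 1 of Vakili et al. (2021); see also Kanagawa et al. (2018, Section 3.4). Our proof of Theorem 2 combines these ideas. Teutsch et al. (2026) use the same splitting into bias and noise, together with discretization and concentration, to obtain uniform bounds for Hölder kernels on compact Euclidean sets.

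Bect et al. (2019) and Steinwart (2024) prove uniform convergence of conditional means and covariances for data generated from the prior. Proposition 9 below is a statement of this type, and it could be derived from the convergence theorem for Banach space valued martingales, as in Steinwart's approach. We use only the standard symmetrization inequality (see Ledoux and Talagrand, 1991, Chapter 2) and the usual reduction to a finite net. The same inequality then carries the conclusion over to a fixed $f_0$.

One point needs more care than in the original proof. There, both the continuous modification of the prior and a metric on $C(T,\mathbb R)$ are built from an increasing sequence of compact sets. These constructions work if every compact set lies in a member of the sequence. That can be arranged for locally compact $T$, but not, for example, for $T=\mathbb Q$. Lemma 7 therefore uses an open cover, and we do not metrize $C(T,\mathbb R)$.

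## 5. Convergence of Posterior Variance

The assumptions of Theorem 2 are in force from now on. Unless stated otherwise, we condition on $(t_i)$ and treat it as a fixed, recurrently dense sequence.

Let $\xi\sim\mathcal{GP}(0,K)$ be independent of the sampling points and the noise. Put $Y_i:=\xi(t_i)+\varepsilon_i$, let $V_n$ be the span of $Y_1,\dots,Y_n$ in $L^2$, and define the residual

$$
R_n(t):=\xi(t)-\sum_{i=1}^n a_{n,i}(t)Y_i. \tag{2}
$$

**Lemma 5** *The process $R_n$ has law $\mathcal{GP}(0,k_n)$ and is independent of $\xi-R_n$. Moreover,*

$$
\widehat v_n(t)=\min_{Y\in V_n}\mathbb E\big[(\xi(t)-Y)^2\big]. \tag{3}
$$

**Proof** The covariance matrix of $(Y_1,\dots,Y_n)$ is $\boldsymbol B_n$, so Equation (1) says that $R_n(t)$ is orthogonal to $V_n$. Thus $\xi(t)-R_n(t)$ is the orthogonal projection of $\xi(t)$ onto $V_n$, and

$$
\mathbb E[R_n(s)R_n(t)]=\mathbb E[R_n(s)\xi(t)]=k_n(s,t).
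$$

This gives the law of $R_n$ and Equation (3). The processes $R_n$ and $\xi-R_n$ are jointly Gaussian and uncorrelated, hence independent. ∎

**Proof of Theorem 2 (i)** By Equation (3), $\widehat v_n(t)$ is non-increasing in $n$ and lies in $[0,K(t,t)]$. Choose $i_1<i_2<\dots$ with $t_{i_j}\to t$. For $n\ge i_l$, take $Y=\frac1l\sum_{j=1}^lY_{i_j}$ in Equation (3). Independence of the noise and convexity of the square give

$$
\widehat v_n(t)\le\frac1l\sum_{j=1}^l d_K(t,t_{i_j})^2+\frac1{l^2}\sum_{j=1}^l\sigma^2(t_{i_j}).
$$

The right-hand side vanishes as $l\to\infty$, because $d_K(t,t_{i_j})\to0$ and $\sigma^2(t_{i_j})\to\sigma^2(t)$. So the continuous functions $\widehat v_n$ decrease pointwise to zero, and Dini's theorem yields $\|\widehat v_n\|_C\downarrow0$.

For random sampling points, this holds almost surely. Convergence in $L^p$ follows from the deterministic bound $\|\widehat v_n\|_C\le\max_{t\in C}K(t,t)$. ∎

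## 6. Convergence of Posterior Mean

Suppose that $g:=f_0-m\in H$. For a function $x\colon T\to\mathbb R$, write

$$
L_nx(t):=x(t)-\sum_{i=1}^na_{n,i}(t)x(t_i),\qquad Z_n(t):=\sum_{i=1}^na_{n,i}(t)\varepsilon_i.
$$

By Definition 1 and Equation (2), the estimation error and the residual have the same noise term:

$$
f_0-\widehat f_n=L_ng-Z_n,\qquad R_n=L_n\xi-Z_n. \tag{4}
$$

Independence of $\xi$ and the noise, and the Cauchy–Schwarz inequality in $H$ (Appendix A), give respectively

$$
\widehat v_n(t)=\mathbb E\big[(L_n\xi(t))^2\big]+\mathbb E\big[Z_n(t)^2\big],\qquad
(L_ng(t))^2\le\|g\|_H^2\,\mathbb E\big[(L_n\xi(t))^2\big]. \tag{5}
$$

**Proof of Theorem 2 (ii)** By Equations (4) and (5),

$$
\mathbb E\big[(f_0(t)-\widehat f_n(t))^2\big]=(L_ng(t))^2+\mathbb E\big[Z_n(t)^2\big]\le\max\big(1,\|g\|_H^2\big)\,\widehat v_n(t).
$$

Average over the sampling points and apply part (i). ∎

For the rest of this section, we add the assumptions of Theorem 4. The entropy condition is used only through the following classical result, applied to the prior.

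**Theorem 6 (Dudley, 1967; see Ledoux and Talagrand, 1991, Theorem 11.17)** *A centred GP with kernel $K$ on a set $A$ with $J(A,d_K)<\infty$ has a modification $\widetilde\xi$ whose paths are $d_K$-continuous and which satisfies $\mathbb E\sup_{t\in A}|\widetilde\xi(t)|<\infty$.*

Since $K$ is continuous, such paths are also $\rho$-continuous. For compact $T$, the next lemma is therefore immediate.

**Lemma 7** *The process $\xi$ has a modification that is continuous on $T$ and satisfies $\mathbb E\|\xi\|_C<\infty$ for all compact $C\subset T$.*

**Proof** We first show that each point has a neighbourhood with finite Dudley integral. Let $M(A,r)$ be the supremum of the sizes of finite subsets of $A$ whose pairwise $d_K$-distances exceed $r$, and put $I(A):=\int_0^\infty\sqrt{\log M(A,r)}\,\mathrm dr$. The usual inequalities $N(A,r)\le M(A,r)\le N(A,r/2)$ give $J(A,d_K)\le I(A)\le2J(A,d_K)$.

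If finite sets $A_j$ increase to a dense subset of $A$, then $M(A_j,r)\uparrow M(A,r)$ by continuity of $d_K$. By monotone convergence, $I(A)$ is thus the supremum of $I(F)$ over finite $F\subset A$.

Suppose that, for some $t$, all the open $\rho$-balls $B(t,1/j)$ had $I=\infty$. Choose finite sets $F_j\subset B(t,1/j)$ with $I(F_j)\ge j$. Then $C:=\{t\}\cup\bigcup_jF_j$ is compact and $I(C)=\infty$, contrary to our assumption.

By separability, $T$ is therefore covered by countably many open balls with finite Dudley integral. Theorem 6 provides a continuous modification on each. Almost surely, any two of these agree on a countable dense subset of their common domain, and hence on all of it. Together they define a continuous modification on $T$. A compact set is covered by finitely many of the balls, which gives the integrability. ∎

We fix this modification. The weights $a_{n,i}$ are continuous, so $R_n$, $L_n\xi$, and $Z_n$ now all have continuous paths.

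**Lemma 8** *Let $X$ and $X'$ be independent, centred GPs with continuous paths, and let $p$ be a continuous seminorm on $C(T,\mathbb R)$. Then $\mathbb E\,p(X)\le\mathbb E\,p(X+X')$.*

**Proof** We have $2p(X)\le p(X+X')+p(X-X')$, and the two terms on the right have the same law. ∎

**Proposition 9** *For compact $C\subset T$, the numbers $e_n:=\mathbb E\|R_n\|_C$ are bounded by $\mathbb E\|\xi\|_C$ and tend to zero.*

**Proof** By Lemma 5, we may apply Lemma 8 to $\xi=R_n+(\xi-R_n)$. The choice $p=\|\cdot\|_C$ gives the bound.

Next, let $\delta>0$, let $F\subset C$ be a finite $\delta$-net for $\rho$, and choose for $p$ the modulus of continuity

$$
w_\delta(x):=\sup\{|x(s)-x(t)|:s,t\in C,\ \rho(s,t)\le\delta\}.
$$

Since $\|R_n\|_C\le\sum_{t\in F}|R_n(t)|+w_\delta(R_n)$, we obtain

$$
e_n\le\sum_{t\in F}\sqrt{\widehat v_n(t)}+\mathbb E\,w_\delta(\xi).
$$

The finite sum vanishes as $n\to\infty$ by Theorem 2 (i). The last term does not depend on $n$. It vanishes as $\delta\to0$ by dominated convergence, because $\xi$ is uniformly continuous on $C$ and $w_\delta(\xi)\le2\|\xi\|_C$. ∎

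**Proof of Theorem 4** Equations (4) and (5) give

$$
\|f_0-\widehat f_n\|_C\le\|g\|_H\,\|\widehat v_n\|_C^{1/2}+\|Z_n\|_C, \tag{6}
$$

and Lemma 8, applied to $R_n=-Z_n+L_n\xi$, gives $\mathbb E\|Z_n\|_C\le e_n$.

Now average over the sampling points, on which $e_n$ depends. Proposition 9 and bounded convergence give $\mathbb E\,e_n\to0$. Together with Theorem 2 (i), this proves $\mathbb E\|f_0-\widehat f_n\|_C\to0$.

By Lemma 5, $\Pi_n$ is obtained by translating the law of $R_n$, for the given sampling points, by the continuous function $\widehat f_n$. It is therefore a distribution on $C(T,\mathbb R)$. An open neighbourhood $U$ of $f_0$ contains $\{x:\|x-f_0\|_C<\delta\}$ for some compact $C$ and some $\delta>0$. By Markov's inequality,

$$
1-\Pi_n(U)\le\frac{\|f_0-\widehat f_n\|_C+e_n}{\delta}. \tag{7}
$$

We have just shown that the expectation of the right-hand side tends to zero. ∎

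Both theorems are now proved. We end the section with a supplement that is not needed for them.

**Proposition 10** *Both limits in Theorem 4 also hold almost surely.*

**Proof** By Fubini's theorem, we may fix the sampling points. We use Lévy's inequality (Ledoux and Talagrand, 1991, Proposition 2.3): the partial sums $S_1,\dots,S_l$ of independent, symmetric random elements of a separable Banach space satisfy $\mathbb P(\max_j\|S_j\|>\delta)\le2\,\mathbb P(\|S_l\|>\delta)$.

The variables $R_j(t)-R_{j+1}(t)$ lie in $V_{j+1}\cap V_j^\perp$, and $R_l(t)$ lies in $V_l^\perp$. For $l>n$, the jointly Gaussian processes $R_l,\ R_{l-1}-R_l,\ \dots,\ R_n-R_{n+1}$ are therefore independent. Their partial sums are $R_l,\dots,R_n$. Applying Lévy's and Markov's inequalities and letting $l\to\infty$, we find

$$
\mathbb P\Big(\sup_{j\ge n}\|R_j\|_C>\delta\Big)\le\frac{2e_n}{\delta}\longrightarrow0.
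$$

Thus $\|L_n\xi-Z_n\|_C\to0$ almost surely. Reversing the sign of the whole noise sequence preserves the joint law, so $\|L_n\xi+Z_n\|_C\to0$ almost surely as well. Hence $\|Z_n\|_C\to0$ almost surely, and Equations (6) and (7) finish the proof. ∎

## 7. Conclusion and Outlook

We have derived the consistency theorems of Koepernik and Pfaff (2021) from orthogonal projection, the Cauchy–Schwarz inequality, and symmetrization. The entropy condition served only to obtain Lemma 7, so Theorem 4 and Proposition 10 remain true for any continuous kernel that satisfies the conclusion of that lemma.

The assumption $f_0-m\in H$ matters only for the deterministic term $L_n(f_0-m)$ in Equation (4). Koepernik and Pfaff ask whether consistency extends to all functions in the support of the prior. For fixed sampling points, this is exactly the question of whether that term still tends to zero, and we do not settle it here.

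## Appendix A. Reproducing Kernel Hilbert Spaces

The RKHS $H$ is the Hilbert space of functions on $T$ that contains each $K(\cdot,t)$ and satisfies $g(t)=\langle g,K(\cdot,t)\rangle_H$ for $g\in H$. For finitely many $c_j\in\mathbb R$ and $s_j\in T$, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_jc_jg(s_j)\Big)^2\le\|g\|_H^2\sum_{j,l}c_jc_lK(s_j,s_l)=\|g\|_H^2\,\mathbb E\Big[\Big(\sum_jc_j\xi(s_j)\Big)^2\Big].
$$

Koepernik and Pfaff (2021, Definition A.1) equivalently define $\|g\|_H$ as the least constant for which this inequality holds. It gives the second part of Equation (5). It also gives $|g(s)-g(t)|\le\|g\|_H\,d_K(s,t)$, so $g$ is continuous whenever $K$ is.

## Appendix B. Measurability

Write $\varepsilon_i=\sigma(t_i)\eta_i$, where the $\eta_i$ are independent standard normal variables, independent of $(t_i)$. Then $\widehat v_n(t)$ and $f_0(t)-\widehat f_n(t)=L_ng(t)-Z_n(t)$ are continuous functions of $(t,t_1,\dots,t_n,\eta_1,\dots,\eta_n)$. All suprema of processes above reduce to countable ones by continuity.

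For separable $T$, the evaluation maps generate the Borel σ-algebra of $C(T,\mathbb R)$. To see this, consider the sets $\{x:x(O)\subset Q\}$, where $O$ belongs to a countable base of $T$ and $Q$ is a closed interval with rational endpoints. Each is determined by the evaluations on a countable dense subset of $O$.

Given $x$, a compact $C$, and $\delta>0$, cover $C$ by finitely many basic sets $O_j$ with $x(O_j)\subset Q_j$, where each $Q_j$ has length less than $\delta$. Then

$$
x\in\bigcap_j\{y:y(O_j)\subset Q_j\}\subset\{y:\|y-x\|_C<\delta\}.
$$

Every open set is thus a union of such intersections, of which there are countably many. Consequently, a process with continuous paths has a Borel law on $C(T,\mathbb R)$ determined by its finite-dimensional distributions, and $\Pi_n(U)$ is a measurable function of the data by Fubini's theorem.
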